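# A short construction of compression schemes for concept classes induced by three types of discrete undirected graphical models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo and Li (2023) proved that the concept classes induced by three types of discrete undirected graphical models have labelled sample compression schemes whose size is the VC dimension. We give a short elementary proof. The domain splits into tables with two rows, and all columns of a table are monotone in the same direction. It is therefore enough to keep the first positive point of each column and to spend one more point on the direction. The rule applies directly to partial samples and stores no labels, so it also answers the question of Luo and Li about unlabelled schemes for these classes.

**KEYWORDS**

Discrete undirected graphical models; VC dimension; labelled and unlabelled sample compression schemes

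## 1. Introduction

A learner that can recover all its training labels from a few of the examples generalizes well. Littlestone and Warmuth (1986) made this precise with the notion of a sample compression scheme. A labelled scheme stores the selected examples with their labels, and an unlabelled scheme stores only the points.

Floyd and Warmuth (1995) asked whether every class of Vapnik–Chervonenkis (VC) dimension $d$ has a scheme of size $O(d)$. Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) recently announced a near-quadratic bound. Labelled schemes of size $d$ are known for maximum classes (Floyd & Warmuth, 1995), ample classes (Moran & Warmuth, 2016) and complexes of oriented matroids (Chepoi et al., 2024). Unlabelled schemes of size $d$ exist for arrangements of affine hyperplanes (Ben-David & Litman, 1998) and for oriented matroids (Marc, 2024), but not for every class (Pálvölgyi & Tardos, 2020).

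A discrete undirected graphical model (UGM) induces a concept class through the comparison of pairs of its distributions. Li and Yang (2018) determined the VC dimensions of these classes. Luo and Li (2023) then constructed labelled schemes of that size for three types of models, the most general of which has two cliques, with a single binary variable lying outside the second. They tabulate a scheme for a class of fourteen concepts, compress whole concepts by a case analysis based on that table, and pass to partial samples by means of the quadratic binomials of the model.

Other proofs can be assembled from general theory, because the log-ratios of the distributions lie in a linear space of functions. The signs of such a space can be compressed by an embedding into a maximum class (Ben-David & Litman, 1998; see also Darnstädt et al., 2016), or by the results on arrangements and oriented matroids above, which give unlabelled schemes too. There is also the familiar support vector argument, which takes a separating function of least norm and applies the optimality conditions and Carathéodory's theorem.

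The proof in this paper needs no tabulated scheme, embedding or convexity. It rests on one monotonicity property and a rule that reads each column once. From Luo and Li (2023) we take the general shape of the compression set, namely one whole column and single points from the others, and the reductions in Theorem 3.5 and Corollary 3.6. Keeping the first positive point of a chain is the simplest case of the closure algorithm for intersection-closed classes (Helmbold et al., 1990). Our observation is that this rule does all the work, provided that the whole column is used to signal the direction of the chains.

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 comments on the scope of the method.

## 2. Preliminaries

### 2.1. Discrete UGMs

Write $[k]=\{0,1,\ldots,k-1\}$. Let $G$ be a simple undirected graph whose vertices are variables $X_i\in[k_i]$, where $k_i\ge 2$ and $1\le i\le n$, and let $\mathcal X=\prod_{i=1}^n[k_i]$. Let $\kappa_G$ be the set of cliques (maximal complete subgraphs) of $G$. The set $\mathscr P^+$ of positive distributions of the UGM consists of all distributions

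$$P(x)\propto\prod_{K\in\kappa_G}\psi_K(x),\qquad x\in\mathcal X, \tag{1}$$

where each $\psi_K$ is a positive function of the coordinates in $K$.

**Example 2.1:** Consider the path $X_1-X_2-X_3$ with $\mathcal X=[2]\times[m]\times[k]$ and $k\ge2$. Call a function $f:\mathcal X\to\mathbb R$ *additive* if it has the form

$$f(a,y,z)=u(a,y)+v(y,z). \tag{2}$$

By (1), a positive distribution $P$ lies in $\mathscr P^+$ exactly when $\log P$ is additive. We also allow $m=1$. The middle coordinate then disappears, and we obtain the model of two isolated vertices taking $2$ and $k$ values.

### 2.2. Concept classes, VC dimension, sample compression schemes

A concept class $\mathcal C$ is a set of functions $\mathcal X\to\{0,1\}$. It *shatters* $T\subseteq\mathcal X$ if every function $T\to\{0,1\}$ extends to a member of $\mathcal C$. The largest size of a shattered set is $\operatorname{VCdim}(\mathcal C)$.

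Put $\operatorname{sign}(t)=1$ for $t\ge0$ and $\operatorname{sign}(t)=0$ for $t<0$. The class *induced* by a UGM is

$$\{\operatorname{sign}(\log(P/Q)) : P,Q\in\mathscr P^+\}.$$

We write $\mathcal C_{m,k}$ for the class induced by the model of Example 2.1.

A *sample* of $\mathcal C$ is the restriction $s$ of a concept to a set $\operatorname{dom}(s)\subseteq\mathcal X$. An *unlabelled compression scheme of size $d$* is a pair of maps $(g,h)$ such that, for every sample $s$, the set $g(s)\subseteq\operatorname{dom}(s)$ has at most $d$ points and the hypothesis $h(g(s)):\mathcal X\to\{0,1\}$ agrees with $s$. In a *labelled* scheme, $h$ also receives the labels of the points of $g(s)$. Since $h$ may ignore them, an unlabelled scheme gives a labelled scheme of the same size. As in Luo and Li (2023), schemes may be improper, that is, the hypothesis need not belong to $\mathcal C$.

## 3. Sample compression schemes

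We first record the monotonicity property and the VC dimension of $\mathcal C_{m,k}$. We then give the scheme for two vertices and extend it to the other two types of models.

### 3.1. Structure of the induced concept classes

For each $y\in[m]$, arrange the points $(a,y,z)$ in a *table* with two rows and $k$ columns. Column $z$ has top point $(0,y,z)$ and bottom point $(1,y,z)$. A column has *pattern* $10$ in a sample if both of its points are in the sample, the top one labelled $1$ and the bottom one labelled $0$. Pattern $01$ is defined in the same way with the labels exchanged.

**Lemma 3.1:** *No sample of $\mathcal C_{m,k}$ has both patterns $10$ and $01$ in the same table.*

**Proof:** Write $\log(P/Q)$ in the form (2). Pattern $10$ in table $y$ forces $u(0,y)>u(1,y)$, and pattern $01$ forces $u(0,y)<u(1,y)$. ∎

The next value is due to Li and Yang (2018), and Luo and Li quote it from there. It plays no part in the construction. We prove it only to make the paper self-contained.

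**Proposition 3.2:** $\operatorname{VCdim}(\mathcal C_{m,k})=m(k+1)$.

**Proof:** A set of more than $m(k+1)$ points contains two whole columns of some table, so it is not shattered, by Lemma 3.1.

Conversely, the set $T=\{(a,y,z):a=0\text{ or }z=0\}$ has $m(k+1)$ points. Given labels on $T$, let $f:T\to\mathbb R$ be positive where the label is $1$ and negative where it is $0$, with $|f|=3$ at the points $(0,y,0)$ and $|f|=1$ elsewhere. The formula

$$f(a,y,z)=f(a,y,0)+f(0,y,z)-f(0,y,0)$$

holds on $T$ and extends $f$ to an additive function on $\mathcal X$. Since $3>1+1$, one of $f(0,0,0)$ and $f(1,0,1)$ is positive and the other is negative.

Hence $Z(t)=\sum_{x\in\mathcal X}e^{tf(x)}$ tends to infinity as $t\to\pm\infty$, and attains its minimum at some $t_0$. The continuous function $Z(t+1)-Z(t)$ is nonpositive at $t_0-1$ and nonnegative at $t_0$, so it vanishes at some $t$. For this $t$, the distributions $P=e^{(t+1)f}/Z(t+1)$ and $Q=e^{tf}/Z(t)$ lie in $\mathscr P^+$ and satisfy $\log(P/Q)=f$. Thus $T$ is shattered. ∎

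### 3.2. Compression schemes for the three types of models

**The Algorithm for One Table.**

- *Compression.* If some column has pattern $10$ in the sample $s$, call the leftmost such column the *marker*, keep both of its points, and read the other columns upwards. Otherwise there is no marker, and all columns are read downwards. In each column other than the marker, keep the first point that $s$ labels $1$, if there is one.
- *Reconstruction.* If both points of some column were kept, give that column pattern $10$ and read the other columns upwards. Otherwise read all columns downwards. In each column so read, write $1$ at the kept point and at any point after it, and write $0$ elsewhere.

**Theorem 3.3:** *Let $s$ be a sample of $\mathcal C_{m,k}$ contained in one table. The algorithm keeps at most $k+1$ points of $\operatorname{dom}(s)$, and the reconstructed labels agree with $s$. In particular, the class $\mathcal C_{1,k}$ of two isolated vertices has an unlabelled compression scheme of size $k+1$.*

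**Proof:** Two sample points are kept in the marker, if there is one, and at most one in every other column. This gives the bound $k+1$. It also shows that reconstruction recognizes the marker, labels it correctly, and reads in the same direction as compression.

In this direction, no column of $s$ has a $1$ followed by a $0$. When reading downwards, that would be pattern $10$, which is absent because there is no marker. When reading upwards, it would be pattern $01$, which is absent by Lemma 3.1 because the marker has pattern $10$.

Now take any column other than the marker. If nothing was kept, all its sample points have label $0$. Otherwise the kept point is its first $1$, so a sample point before it has label $0$ and a sample point after it has label $1$. These are the reconstructed labels. ∎

**Example 3.4:** Let $m=1$ and $k=3$. Below, $*$ is a point outside the sample, boxes mark the kept points, and arrows lead to the reconstructed hypotheses. The first sample is taken from Example 3.4 of Luo and Li (2023) and is read downwards. The second has a marker and is read upwards.

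$$
\begin{pmatrix}\boxed{1}&\boxed{1}&0\\ 1&1&\boxed{1}\end{pmatrix}\longmapsto
\begin{pmatrix}1&1&0\\ 1&1&1\end{pmatrix},
\qquad
\begin{pmatrix}\boxed{1}&*&0\\ \boxed{0}&\boxed{1}&*\end{pmatrix}\longmapsto
\begin{pmatrix}1&1&0\\ 0&1&0\end{pmatrix}.
$$

Reconstruction sees only the positions of the boxes.

The path on three vertices is handled one table at a time.

**Theorem 3.5:** *For all $m\ge1$ and $k\ge2$, the class $\mathcal C_{m,k}$ has an unlabelled, and hence a labelled, compression scheme of size $m(k+1)=\operatorname{VCdim}(\mathcal C_{m,k})$.*

**Proof:** Compress the sample in each of the $m$ tables and take the union of the kept sets. The tables partition $\mathcal X$, so each can be reconstructed from the kept points that lie in it. Theorem 3.3 gives consistency and the size, which is the VC dimension by Proposition 3.2. ∎

This yields the result of Luo and Li in its most general form.

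**Corollary 3.6:** *Suppose that the graph of a discrete UGM has exactly two cliques, $\{X_1,\ldots,X_{n_1}\}$ and $\{X_2,\ldots,X_n\}$, and that $X_1$ is binary. Then the induced class has an unlabelled, and hence a labelled, compression scheme whose size is its VC dimension.*

**Proof:** Cliques are maximal, so $1\le n_1<n$. Put $m=\prod_{i=2}^{n_1}k_i$, with $m=1$ if $n_1=1$, and put $k=\prod_{i=n_1+1}^{n}k_i\ge2$. Write $a$ for the value of $X_1$, number the values of $(X_2,\ldots,X_{n_1})$ by $y\in[m]$, and number those of $(X_{n_1+1},\ldots,X_n)$ by $z\in[k]$. The two potentials in (1) become arbitrary positive functions of $(a,y)$ and of $(y,z)$. The induced class is therefore $\mathcal C_{m,k}$, and Theorem 3.5 applies. ∎

## 4. Conclusion and discussion

Theorems 3.3 and 3.5 and Corollary 3.6 give the compression bounds of the results with the same numbers in Luo and Li (2023). They also give the unlabelled schemes asked for at the end of that paper. No unlabelled scheme can be smaller: the $2^d$ samples on a shattered set of size $d$ must be compressed to distinct subsets of it, so one of them is compressed to the whole set.

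The construction uses the model only through Lemma 3.1. It does depend on $X_1$ being binary, since a table then has just two reading directions and one extra point can tell them apart. For other graphs, the linear methods recalled in Section 1 remain available. It would be interesting to find an equally direct rule for tables with three or more rows.
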